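\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sP}{\#\mathsf{P}}
\newcommand{\ii}{\mathrm{i}}

\title{Gaussian Permanents Are Hard to Estimate\\
on Any Inverse-Polynomial Fraction of Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a large finite field, the permanent is hard to compute on even an inverse-polynomial fraction of matrices. Aaronson and Arkhipov conjectured the same for Gaussian matrices, where the known reductions need an algorithm that is right most of the time. We prove the conjecture in a form that tolerates error: for all constants $c,\beta>0$, it is $\sP$-hard to estimate $|\Per X|^2$ to relative error $2^{-n^\beta}$ on an $n^{-c}$ fraction of Gaussian matrices. The same holds for output probabilities of random quantum circuits. Our main tool is a polynomial-time list decoder for real polynomials whose values are approximately correct on a small, unknown set of inputs. We obtain it by iterating Juba's find-and-eliminate method for conditional regression. Achieving optimal noise amplification in polynomial time is left as a challenge.
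\end{abstract}

\section{Introduction}
A {\em worst-case to average-case reduction} turns an algorithm that works on random inputs into one that works on all inputs. For the permanent, one runs the algorithm along a line of matrices and fits a polynomial to its answers. Over large finite fields, this succeeds even when the algorithm is almost always wrong~\cite{cps99}. The evidence for quantum advantage in sampling, however, concerns {\em continuous} inputs, for which even the good answers are only approximate.

Here much less is known. Aaronson and Arkhipov~\cite[Section 9]{aa13} showed that computing the permanent exactly on slightly more than $3/4$ of Gaussian matrices is $\sP$-hard, and conjectured that $1/\poly(n)$ should suffice. Small fractions also arise in the hardness conjectures themselves: those of Bremner, Montanaro, and Shepherd~\cite{bms16} concern $1/24$ of the instances. A reduction for such a fraction must fit a polynomial to noisy data of which the great majority is adversarial.

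\subsection{Our results}
We show that any inverse-polynomial fraction suffices.

\begin{theorem}[Hardness on a small fraction]\label{main}
Fix $c,\beta>0$. Let $X$ be an $n\times n$ matrix of independent standard complex Gaussians.
\begin{enumerate}
\item[(a)] Estimating $|\Per X|^2$ to relative error $2^{-n^\beta}$ with probability $n^{-c}$ is $\sP$-hard under randomized polynomial-time reductions.
\item[(b)] Under the randomized exponential time hypothesis, no randomized polynomial-time algorithm achieves relative error $2^{-\log^5n}$ with probability $n^{-c}$.
\item[(c)] Part (a) also holds for the output probability of a Haar-random brickwork circuit with $n$ qubits and depth $n^{\Theta(1)}$.
\end{enumerate}
\end{theorem}

Part (a) implies the conjecture above. It uses no $\mathsf{NP}$ oracle and no anticoncentration assumption. It does not settle the separate Permanent-of-Gaussians Conjecture of~\cite{aa13}, which allows relative error $1/\poly(n)$.

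The theorem rests on a new decoder (Theorem~\ref{decoder}). Suppose an oracle is within $\delta$ of a polynomial of degree $d$ on a $\mu$ fraction of $[0,1]$. Using $\poly(d,1/\mu)$ queries and polynomial time, and without knowing $\delta$, we produce a list with a member that is everywhere within
\[
\delta\cdot\exp\big(O(d^2\log(1/\mu)\log(d/\mu))\big)
\]
of that polynomial. It is essential for Theorem~\ref{main} that the exponent is only polylogarithmic in $1/\mu$.

The method comes from Juba's algorithm~\cite{juba17} for sup-norm regression on an unknown segment of a population. He observes that a few extremal examples determine the fit. His algorithm guesses them, labels the data by their errors under the resulting rule, and uses the labels to eliminate down to a condition describing the segment. For us this would mean guessing $d+2$ good examples, at exponential cost. Instead we guess one, the {\em anchor}, and fit rules to examples that may all be bad. Among any $d+2$ examples there is an extremal one whose error is too large to be masked by the errors of the rest. Close to the anchor, such an example receives a different label from the anchor, while the good examples receive the same label. Each round thus removes about a $1/d$ fraction of the surviving data and spares the good examples. This can continue for only $O(d\log(1/\mu))$ rounds before some rule is accurate.

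\subsection{Related work}
Lipton~\cite{lipton91} gave the reduction over finite fields, and Cai, Pavan, and Sivakumar~\cite{cps99} reached inverse-polynomial fractions using Sudan's list decoder~\cite{sudan97}. Sudan's algorithm could also replace our decoder in a model with {\em exact} real answers. For approximate answers, we know of no analysis of it that avoids a loss exponential in $1/\mu$.

Work on continuous inputs has concentrated on the size of the error~\cite{bfnv19,movassagh23,kmm21,bfll21}. Closest to ours is that of Bouland, Datta, Fefferman, and Hern\'andez~\cite{bdfh25}. They reach additive error $2^{-n^\beta}n!$ for squared permanents, at a constant success probability above $1/2$, with an $\mathsf{NP}$ oracle and under an anticoncentration conjecture. We borrow their ideas of planting a small hard instance in a large random one and extracting a leading coefficient. For circuits we use the Cayley transform, following Movassagh~\cite{movassagh23}. To our knowledge, all earlier reductions for these problems that tolerate error need success probability above $1/2$.

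Arora and Khot~\cite{ak03} introduced the noisy form of list decoding for real polynomials. With a minority of outliers it is well understood~\cite{gz16,kkp17}. With a majority, accuracy $O(\delta)$ requires exponentially long lists~\cite{ak03,kkp17}. We avoid this obstacle by accepting a larger loss in accuracy, and unlike those works we choose our queries. Fitting a rule to a minimal random sample goes back to RANSAC~\cite{fb81}. The use of one trusted value to select a codeword is familiar from Sudan, Trevisan, and Vadhan~\cite{stv01}.

\section{Problem definition and background}
Throughout, $\log$ is to base $2$. For a polynomial $g$, we write $\|g\|=\max_{x\in[0,1]}|g(x)|$.

\begin{definition}[Estimator]
Let $v(X)\geq0$ be a function of a random instance $X$. An {\em $(\epsilon,\alpha)$-estimator} for $v$ is a possibly randomized procedure $\mathcal O$ with
\[
\Pr\big[\,|\mathcal O(X)-v(X)|\leq\epsilon\,v(X)\,\big]\geq\alpha,
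\]
where the probability is over $X$ and the coins of $\mathcal O$.
\end{definition}

An estimator reads polynomially many bits of each entry of $X$ and returns a rational of polynomial length. Our reductions generate the digits of real numbers as needed. Polynomially many digits make the simulation error at most $2^{-n^2}$, which we ignore.

\begin{definition}[Noisy list decoding]
We are given $d\geq1$, $\mu\in(0,1/2]$, and a possibly randomized oracle that returns a rational $y$ on each $b$-bit fraction $x\in[0,1)$. Let $D$ be the distribution of the {\em example} $(x,y)$ for uniform $x$. For a real polynomial $f$ of degree at most $d$ and $\delta\geq0$, an {\em inlier} is an example with $|y-f(x)|\leq\delta$. The {\em noisy list decoding} task with {\em amplification} $K$ is to output a list of polynomials with the following property. For each $(f,\delta)$ whose inliers have probability at least $\mu$, with probability at least $1/2$ the list contains a $q$ with $\|q-f\|\leq K\delta$.
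\end{definition}

Short lists force the amplification to be exponential in $d$.

\begin{theorem}[Amplification is necessary]\label{lower}
Noisy list decoding with lists of length $\ell$ requires $K\geq\mu^{-d}/(2\ell)$.
\end{theorem}
\begin{proof}
Let the oracle always return $0$, and let $\delta=1$. For every $a\in[-1,1]$, the inliers of $f_a(x)=a(x/\mu)^d$ have probability at least $\mu$. A given $q$ satisfies $|q(1)-f_a(1)|\leq K$ for at most a $K\mu^d$ fraction of these $a$. Averaging over $a$ gives $\ell K\mu^d\geq1/2$.
\end{proof}

A decoder will therefore only let us {\em guess} a permanent. That this is enough is due in essence to Cai and Hemachandra~\cite{ch91}. We prove the version we need by the downward reduction of~\cite{lfkn92}, as used in~\cite{cps99}.

\begin{theorem}[Computing permanents reduces to guessing them]\label{guess}
For every $c_1$ there is a $c_2$ such that the following holds. Suppose a procedure returns $\Per M$ with probability at least $\pi\geq2^{-c_1k}$ on every $k\times k$ matrix $M$ of nonnegative integers with at most $c_2k^3$ bits. Then the permanent of any $k\times k$ zero-one matrix can be computed with probability $2/3$ using $\poly(k,1/\pi)$ time and calls.
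\end{theorem}
\begin{proof}
We may assume that $k$ is large. Making $\ell=\lceil k/\pi\rceil$ calls gives a list that contains $\Per M$ except with probability $e^{-k}$. Smaller matrices are padded with an identity block. By Chinese remaindering, it suffices to compute the permanent modulo each of $k$ distinct primes $p$ with $2^k\ell\leq p\leq2^{O(k)}$.

Let $M_k$ be the input, and do the following for $j=k,\ldots,2$. Let $N_j(t)$ be the matrix of polynomials over $\mathbb F_p$ of degree less than $j$ such that, for $1\leq i\leq j$, $N_j(i)$ is $M_j$ with row $1$ and column $i$ deleted. Lift its coefficients to $\{0,\ldots,p-1\}$. Then $g_j(t)=\Per N_j(t)$ has degree less than $k^2$, and its coefficients are nonnegative and sum to at most $k!(kp)^k<2^B$, for some $B=O(k^2)$. These coefficients are the base-$2^B$ digits of $\Per N_j(2^B)$, and the entries of $N_j(2^B)$ have $O(k^3)$ bits. So we can list at most $\ell$ candidates for $g_j\bmod p$, each of degree less than $k^2$. Afterwards, draw $t_j\in\mathbb F_p$ uniformly and put $M_{j-1}=N_j(t_j)$.

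Now work upwards from the $1\times1$ matrix $M_1$. Except with probability $\ell k^2/p$, no wrong candidate takes the value $\Per M_{j-1}=g_j(t_j)$ at $t_j$. This identifies $g_j$, and row expansion gives $\Per M_j$ from $g_j(1),\ldots,g_j(j)$. The total failure probability is at most $k^2(e^{-k}+k^22^{-k})<1/3$.
\end{proof}

\section{An algorithm for noisy list decoding}
Put $R=\lceil(d+2)\ln(10/\mu)\rceil$, and let $Z$ be the least power of two that is at least $10^6d^3R^2/\mu$. A {\em cell of level $j$} is an interval $[iZ^{-j},(i+1)Z^{-j})\subseteq[0,1)$ with $i$ an integer. We identify a cell with the set of examples whose abscissa lies in it.

Examples are labeled by the sign and approximate size of their errors. Let $\rho=1+\frac1{d+1}$. An {\em offset} is a number $u=1+\frac{t}{(d+1)Z}$ with $t\in\{0,\ldots,Z-1\}$. The {\em $u$-label} of a real $r\neq0$ consists of its sign and the integer $i$ with $u\rho^i\leq|r|<u\rho^{i+1}$. Zero has a label of its own.

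\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1: Anchored find-and-eliminate}\\
{\bf input:} $d$, $\mu$, and the oracle.\quad
{\bf output:} At most $R$ polynomials of degree at most $d$.
\begin{enumerate}
\item Draw an anchor $(x^*,y^*)$ from $D$. Let $I_j$ be the cell of level $j$ containing $x^*$, and let $A_0$ be the set of all examples.
\item For $j=0,\ldots,R-1$:
\begin{enumerate}
\item {\em Find.} Query independent uniform $b$-bit points of $I_j$ until $d+1$ of the resulting examples lie in $A_j$. If this takes more than $Z$ queries, or two of the $d+1$ share an abscissa, go to step 3. Otherwise let $q_j$ interpolate them.
\item {\em Eliminate.} Draw a uniform offset $u_j$. Let $A_{j+1}$ consist of those $(x,y)\in A_j\cap I_{j+1}$ for which $y-q_j(x)$ and $y^*-q_j(x^*)$ have the same $u_j$-label.
\end{enumerate}
\item Return the polynomials $q_j$ that were found.
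\end{enumerate}
\end{minipage}}
\end{center}

Fix $f$. We say that a polynomial $q$ {\em hides} the example $(x,y)$ if
\[
|y-f(x)|<\frac{|q(x)-f(x)|}{d+1}.
\]
We will see that only hidden examples survive elimination. The next lemma limits how many there are. Its weights $c_i$ are, up to scale, the dual solution of the sup-norm regression program on $d+2$ examples, the program solved in Juba's algorithm.

\begin{lemma}[An extremal example is not hidden]\label{extremal}
Draw $d+2$ independent examples from any distribution. The probability that the first $d+1$ have distinct abscissae and their interpolant hides the last is at most $1-\frac1{d+2}$.
\end{lemma}
\begin{proof}
Let $E_i$ be the event that the examples other than the $i$th have distinct abscissae and their interpolant hides the $i$th. These events are equally likely, so it suffices to show that they cannot all occur. If they do, then all abscissae are distinct, since $d\geq1$. Put $e_i=y_i-f(x_i)$ and $c_i=\prod_{l\neq i}(x_i-x_l)^{-1}$. Every $g$ of degree at most $d$ has $\sum_lc_lg(x_l)=0$, as this sum is a divided difference of order $d+1$. Choose $i$ to maximize $|c_ie_i|$, let $q$ interpolate the other examples, and take $g=q-f$. Then
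\[
|c_ig(x_i)|=\Big|\sum_{l\neq i}c_le_l\Big|\leq(d+1)|c_ie_i|,
\]
so $E_i$ fails.
\end{proof}

\begin{theorem}[Noisy list decoding]\label{decoder}
Let $b\geq(R+1)\log Z$, and put
\[
K=Z^{(R+1)d}=\exp\big(O(d^2\log(1/\mu)\log(d/\mu))\big).
\]
Algorithm 1 runs in time polynomial in $d$, $1/\mu$, $b$, and the length of the oracle's answers. If the inliers of $(f,\delta)$ have probability at least $\mu$, then with probability at least $\mu/2$ it returns some $q_j$ with $\|q_j-f\|\leq K\delta$. Hence $\lceil2/\mu\rceil$ runs solve noisy list decoding with amplification $K$.
\end{theorem}
\begin{proof}
There are at most $RZ+1$ queries. Each $q_j$ interpolates oracle answers directly, so all errors are rationals of polynomial length. Their labels, and thus membership in $A_j$, can be computed exactly in polynomial time.

Let $S$ be the set of inliers. We condition throughout on the anchor lying in $S$, and show that the algorithm then succeeds with probability at least $1/2$. Round $j$ {\em succeeds} if $\|q_j-f\|\leq K\delta$. Below we define four kinds of {\em mishap}. The run is {\em live at $j$} if rounds $0,\ldots,j-1$ had neither a success nor a mishap. We maintain that a run that is live at $j$ satisfies
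\begin{equation}\label{inv}
S\cap I_j\subseteq A_j\subseteq I_j
\qquad\text{and}\qquad
D(S\cap I_j)\geq\mu|I_j|/10 .
\end{equation}
Both hold for $j=0$. Note that $D(I)=|I|$ for every cell $I$ of level at most $R$.

The {\em history} before round $j$ consists of the queries, answers, and offsets of earlier rounds, together with $I_1,\ldots,I_j$ and the anchor's labels so far. It determines whether the run is live. A given history is equally likely for all anchors in its set $A_j$, and impossible for other anchors. So, given a live history, the anchor is distributed as $D$ conditioned on $S\cap I_j$, independently of the queries, answers, and offset of round $j$.

\paragraph{Completeness part 1: Finding a rule.}
Call a cell $I$ of level at most $R$ {\em thin} if $D(S\cap I)<\mu|I|/10$. The first mishap is that $I_{j+1}$ is thin. The maximal thin cells are disjoint, so they contain inlier mass at most $\mu/10$. This mishap therefore has probability at most $1/10$ over the entire run. Its absence gives the second part of~\eqref{inv} for $j+1$.

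The second mishap is that step 2(a) gives up. By~\eqref{inv}, each query lands in $A_j$ with probability at least $\mu/10$. Also, $I_j$ contains at least $Z^2$ abscissae. Markov's inequality and a union bound over pairs bound the probability of this mishap by
\[
\frac{10(d+1)}{\mu Z}+\frac{10(d+1)^2}{\mu Z^2}\leq\frac1{100R}.
\]

\paragraph{Completeness part 2: Keeping the inliers.}
Suppose round $j$ does not succeed, so that $g=q_j-f$ has $\|g\|>K\delta$. Put $\lambda=\mu/(800dR)$, and note that $\lambda\geq2/Z$. The third mishap is that $I_{j+1}$ comes within $\lambda|I_j|$ of a complex root of $g$. The cells of level $j+1$ that do so have total length at most $4d\lambda|I_j|$. By~\eqref{inv}, this mishap has probability at most $40d\lambda/\mu=1/(20R)$.

Assume it does not occur, and write $I=I_{j+1}$. For every root $\zeta$, every $x\in I$, and every $x'\in[0,1]$,
\[
|x'-\zeta|\leq|x-\zeta|+1\leq|x-\zeta|\,(1+Z^j/\lambda)\leq Z^R|x-\zeta| .
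\]
Multiplying over the roots gives $\|g\|\leq Z^{Rd}|g(x)|$, so $|g(x)|>Z\delta$ on $I$. Moreover $|g'/g|\leq d/(\lambda|I_j|)$ on $I$. Thus $g$ has constant sign there, and $\ln|g|$ varies by at most $d/(\lambda Z)$.

An inlier in $I$ has $y-q_j(x)=-g(x)(1+\xi)$ with $|\xi|\leq1/Z$. Let $J$ be the range of $\ln|g|$ on $I$, closed and extended by $2/Z$ at each end. Then the errors $y-q_j(x)$ of all inliers in $I$, and the values $-g(x)$ for all $x\in I$, have the same sign, and the logarithms of their absolute values lie in $J$. Also $|J|\leq2d/(\lambda Z)$.

The fourth mishap is that $J$ contains $\ln(u_j\rho^i)$ for some integer $i$. As $u$ and $i$ vary, the numbers $\ln(u\rho^i)$ are at least $1/((d+2)Z)$ apart. Since $u_j$ is independent of $J$, this mishap has probability at most
\[
(d+2)|J|+\frac1Z\leq\frac{4800d^3R}{\mu Z}+\frac1Z\leq\frac1{100R}.
\]
In its absence, all of the errors and values just mentioned have the same label, which is the anchor's. So $S\cap I\subseteq A_{j+1}$, completing~\eqref{inv}.

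\paragraph{Progress: Eliminating the other examples.}
If the run is live at $j+1$, the anchor's label is determined by $I$, $q_j$, and $u_j$. Write $A(I)$ for the resulting set $A_{j+1}$. Every $(x,y)\in A(I)$ has $y-q_j(x)=-rg(x)$ for some $r\in(1/\rho,\rho)$, and hence
\[
|y-f(x)|=|1-r|\,|g(x)|<\frac{|g(x)|}{d+1}.
\]
That is, $q_j$ hides every example in $A(I)$.

Put $\Phi_j=D(A_j)/D(S\cap I_j)$ if the run is live at $j$, and $\Phi_j=0$ otherwise. Fix a live history and the queries, answers, and offset of a round $j$ that finds a $q_j$. Averaging over the anchor, and summing over the cells $I$ that leave the run live, gives
\[
\mathbb E[\Phi_{j+1}]
=\sum_I\frac{D(S\cap I)}{D(S\cap I_j)}\cdot\frac{D(A(I))}{D(S\cap I)}
\leq\Phi_j\cdot\Pr_{z\sim D}[\,q_j\text{ hides }z\mid z\in A_j\,].
\]
Without its cap on queries, step 2(a) would draw $d+1$ independent examples from $D$ conditioned on $A_j$. Reaching the cap or repeating an abscissa only sets $\Phi_{j+1}$ to zero. So Lemma~\ref{extremal} yields
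\[
\mathbb E[\Phi_{j+1}\mid\text{history}]\leq\Big(1-\frac1{d+2}\Big)\Phi_j.
\]
We have $\Phi_0\leq1/\mu$, and~\eqref{inv} gives $\Phi_R\geq1$ on a live run. The run is therefore live at $R$ with probability at most $e^{-R/(d+2)}/\mu\leq1/10$. Adding the probabilities of the mishaps, no round succeeds with probability at most
\[
\frac1{10}+\frac1{10}+\frac1{100}+\frac1{20}+\frac1{100}<\frac12 .\qedhere
\]
\end{proof}

\begin{corollary}[Random targets]\label{random}
Suppose that the oracle, $f$, and $\delta$ are jointly random, and that for each $x$ the example at $x$ is an inlier with probability at least $2\mu$. Run Algorithm 1 with $b=(R+1)\log Z$ and choose a uniform member $q$ of its output. With probability at least $\mu^2/(2R)$, every coefficient of $q-f$ has absolute value at most $11^dK\delta$.
\end{corollary}
\begin{proof}
With probability at least $\mu$, the inliers of the chosen oracle have mass at least $\mu$. Theorem~\ref{decoder} then gives $\|q-f\|\leq K\delta$ with probability at least $\mu/(2R)$. Lagrange interpolation at $0,1/d,\ldots,1$ bounds $q-f$ on the unit circle by $\frac{(4d)^d}{d!}K\delta\leq11^dK\delta$. Cauchy's estimate completes the proof.
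\end{proof}

\section{Hardness of permanents and output probabilities}
Write $X'$ for the lower right $(n-k)\times(n-k)$ block of $X$. The signal that we extract will be proportional to $|\Per X'|^2$, while the estimator's error is proportional to $|\Per X|^2$. These can be compared without knowing the typical size of either.

\begin{lemma}\label{ratio}
Let $k\leq n/2$ and $\Lambda=(4n^5/\alpha^2)^k$. A Gaussian matrix satisfies $|\Per X|^2\leq\Lambda|\Per X'|^2$ with probability at least $1-\alpha/2$.
\end{lemma}
\begin{proof}
Let $P_m$ be the permanent of the lower right $m\times m$ block. Expand along its first row as $P_m=\sum_{j=1}^ma_jQ_j$, where $Q_1=P_{m-1}$. For $j\geq2$, the matrices defining $Q_1$ and $Q_j$ share all but one column. Given the shared columns, $Q_1$ and $Q_j$ are the same linear form, almost surely nonzero, evaluated at two independent Gaussian columns. So $|Q_j/Q_1|^2$ is a ratio of independent standard exponential variables, and it exceeds $\tau$ with probability $1/(1+\tau)$. By Markov's inequality, $|P_m|^2$ exceeds $\tau\sum_j|Q_j|^2$ with probability at most $1/\tau$. Thus, for $\tau\geq1$, we have $|P_m|^2\leq n\tau^2|P_{m-1}|^2$ except with probability $n/\tau$. Take $\tau=2n^2/\alpha$ and a union bound over $n-k<m\leq n$.
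\end{proof}

\begin{theorem}[Permanents -- full statement of Theorem~\ref{main}(a,b)]\label{perm}
There is a constant $C$ such that the following holds whenever $\log(n/\alpha)\leq k\leq n/2$. Given a $(2^{-Ck^4},\alpha)$-estimator $\mathcal O$ for $|\Per X|^2$ on $n\times n$ Gaussian matrices, the permanent of any $k\times k$ zero-one matrix can be computed with probability $2/3$ in time $\poly(n,1/\alpha)$.
\end{theorem}
\begin{proof}
We may assume that $k$ is large. Let $\epsilon=2^{-Ck^4}$, $d=2k$, and $\mu=\alpha/16$. We construct the procedure of Theorem~\ref{guess} for a matrix $M$ with $O(k^3)$-bit entries.

Call a query $X$ {\em good} if $\mathcal O$ has relative error at most $\epsilon$ on it and the inequality of Lemma~\ref{ratio} holds. A Gaussian query is good with probability at least $\alpha/2$. Draw $X'$ first. With probability at least $\alpha/4$, it has $\Per X'\neq0$ and a random completion of it is good with probability at least $\alpha/4$. Fix such an $X'$.

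Draw the remaining entries of $X$. Let $W$ have $M$ as its upper left block and zeros elsewhere. Choose $\theta=2^{-O(k^3)}$ so that $\theta\|M\|_F\leq\alpha/8$ for every admissible $M$. We decode the oracle $x\mapsto\mathcal O(X+\theta xW)$, with target
\[
f(x)=|\Per(X+\theta xW)|^2
\qquad\text{and}\qquad
\delta=\epsilon\Lambda|\Per X'|^2 .
\]
For real $x$, this $f$ is a real polynomial of degree at most $2k$. Its coefficient of $x^{2k}$ is $\sigma(\Per M)^2$, where $\sigma=\theta^{2k}|\Per X'|^2$.

Adding $\theta xW$ leaves $X'$ unchanged. By Pinsker's inequality, it moves the law of the other entries by at most $\alpha/8$ in total variation. So each query is good with probability at least $\alpha/8=2\mu$, and good queries give inliers. By Corollary~\ref{random}, with probability at least $\mu^2/(2R)$ we obtain a number $a_M$ with
\[
|a_M/\sigma-(\Per M)^2|\leq11^dK\Lambda\theta^{-2k}\epsilon\leq2^{O(k^4)}\epsilon .
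\]
Here we used $\log(n/\alpha)\leq k$, which gives $\log K=O(k^4)$ and $\log\Lambda=O(k^2)$.

Repeat this with the identity matrix in place of $M$, keeping $X'$ and $\theta$ but using fresh randomness otherwise. When both runs succeed, we also have $|a_I/\sigma-1|\leq2^{O(k^4)}\epsilon$. Since $\Per M\leq2^{O(k^4)}$, for large $C$ the integer nearest $a_M/a_I$ is $(\Per M)^2$. We have guessed $\Per M\geq0$ with probability at least
\[
\pi=\frac\alpha4\Big(\frac{\mu^2}{2R}\Big)^2=(\alpha/k)^{O(1)}.
\]
For large $k$ this is at least $2^{-6k}$, whatever the length of the entries, so Theorem~\ref{guess} applies with $c_1=6$.
\end{proof}

For Theorem~\ref{main}(a), assume $\beta\leq1$ and take $n=\lceil k^{5/\beta}\rceil$. The zero-one permanent is $\sP$-hard~\cite{valiant79}. For part (b), take $n=2^{\lceil k^{0.9}\rceil}$, so that $\log^5n\geq Ck^4$ and $\log(n/\alpha)\leq k$ for large $k$. A polynomial-time estimator would then compute $k\times k$ zero-one permanents in randomized time $2^{O(k^{0.9})}$. By the reductions of Dell et al.~\cite{dhmtw14}, the randomized exponential time hypothesis excludes even time $2^{o(k/\log k)}$.

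\medskip
A {\em brickwork circuit} $U$ acts on a line of $n$ qubits by $L$ layers of two-qubit gates, alternating between the odd and even neighboring pairs. In a {\em Haar-random} circuit the gates are independent and uniform in $\mathrm U(4)$. The output probability is $v(U)=|\langle0^n|U|0^n\rangle|^2$. Theorem~\ref{main}(c) follows from the next result by taking $n$ to be a large power of $k$.

\begin{theorem}[Circuits -- full statement of Theorem~\ref{main}(c)]
There is a constant $C$ such that the following holds whenever $\log(n/\alpha)\leq k$ and $n,L\geq k^C$. Given a $(2^{-k^C},\alpha)$-estimator $\mathcal O$ for $v$ on Haar-random brickwork circuits, the permanent of any $k\times k$ zero-one matrix can be computed with probability $2/3$ in time $\poly(n,L,1/\alpha)$.
\end{theorem}
\begin{proof}
Again we take $k$ large and guess $\Per M$ for a matrix with $O(k^3)$-bit entries. Put $\epsilon=2^{-k^C}$ and $\mu=\alpha/16$. None of the polynomials in $k$ below depends on $C$.

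\paragraph{The planted circuit.}
Construct a Boolean circuit $h$ of size $\poly(k)$, on $r$ inputs, with exactly $\Per M$ satisfying assignments. It suffices to guess $\gamma=2^{-r}\sum_z(-1)^{h(z)}$. Prepare a state $\phi$ from $|0^w\rangle$, for an even $w=\poly(k)$, as follows. Apply a Hadamard gate to the first qubit. Controlled on its being $0$, apply Hadamard gates to $r$ other qubits, then the phase $(-1)^h$ using clean ancillas, then the Hadamard gates again. Controlled on its being $1$, flip all other qubits. Then
\[
\phi_{0^w}=\gamma/\sqrt2\qquad\text{and}\qquad\phi_{1^w}=1/\sqrt2 .
\]
The inverse of this preparation is a brickwork circuit of depth $T=\poly(k)$ over a fixed finite gate set. Place it on $w$ adjacent qubits in the last $T$ layers. In the preceding layer, cover these qubits with $w/2$ gates $\mathrm{diag}(\omega^{-1},1,1,\omega)$, where $\omega=(1+\ii s)/(1-\ii s)$ and $s$ is a real parameter.

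The {\em cone} consists of these $w/2$ gates and all gates reachable from them forward in time. It has $G=\poly(k)$ gates on $w'\leq w+2T$ qubits. In the planted setting, its remaining gates are identities. For any setting of the gates,
\[
v(U)=|\langle0^{w'}|U_{\rm cone}|\psi\rangle|^2\leq\|\psi\|_2^2,
\]
where the vector $\psi$ depends only on the gates outside the cone. For $z\in\{0,1\}^w$, let $\psi_z$ be its entry with $z$ on the $w$ chosen qubits and zeros elsewhere.

\paragraph{The other gates.}
Draw the gates outside the cone. Every wire enters the cone from one of these Haar-random gates, so the law of $\psi$ is unchanged by independent Haar-random rotations of its qubits. Projecting one rotated qubit onto a basis state multiplies the squared norm by at least half of a uniform $[0,1]$ variable. (Consider the top eigenvector of that qubit's reduced state.) Projecting the qubits in turn shows that, except with probability $\alpha/4$,
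\begin{equation}\label{entries}
|\psi_{0^w}|^2,\ |\psi_{1^w}|^2\ \geq\Big(\frac{\alpha}{16w'}\Big)^{w'}\|\psi\|_2^2>0.
\end{equation}
With probability at least $\alpha/2$ over these gates, $\mathcal O$ is accurate with conditional probability at least $\alpha/2$. Both properties hold with probability at least $\alpha/4$. Fix gates for which they do.

\paragraph{A polynomial.}
Write the cone's gates as $(I+\ii H_l)(I-\ii H_l)^{-1}$ for Hermitian $H_l$. Multiplying such a gate by $\det(I-\ii H_l)$ gives entries of degree at most four in $H_l$. Hence
\[
P(H)=v(U)\prod_{l=1}^G\det(I+H_l^2)
\]
is a real polynomial of degree at most $\Delta=8G$. Let $H^*(s)$ be the coordinates of the planted gates. For the diagonal gates these are $s\cdot\mathrm{diag}(-1,0,0,1)$. The others are bounded constants, once we multiply each gate by a phase to avoid the eigenvalue $-1$. Let $\kappa\geq1$ be the known product of their factors $\det(I+H_l^2)$. For real $s$,
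\[
P(H^*(s))=\kappa\,a(s)\bar a(s),\qquad
a(s)=\sum_{z}\overline{\phi_z}\,\psi_z(1+\ii s)^{|z|}(1-\ii s)^{w-|z|},
\]
where $|z|$ is the Hamming weight and $\bar a$ has the conjugate coefficients. This is an identity of polynomials, so we may set $s=\ii$:
\begin{equation}\label{signal}
P(H^*(\ii))=\tfrac12\,\kappa\,4^w\,\gamma\,\psi_{0^w}\overline{\psi_{1^w}} .
\end{equation}

\paragraph{Decoding.}
Draw the coordinates $H$ of Haar-random gates for the cone, and put
\[
F(t,s)=P\big((1-t)H+tH^*(s)\big),\qquad f(x)=F\big(\theta x,(\theta x)^{\Delta+1}\big).
\]
Then $f$ has degree at most $d=\Delta(\Delta+2)$, and its coefficients are those of $F$ times known powers of $\theta$. On input $x$, our oracle runs $\mathcal O$ on the corresponding circuit, multiplies by the determinants, and rounds to relative error $\epsilon$.

In these coordinates, Haar measure on $\mathrm U(4)$ has density proportional to $\det(I+H_l^2)^{-4}$~\cite{hua63}. The derivative of its logarithm in direction $E$ is $-8\operatorname{tr}(H_l(I+H_l^2)^{-1}E)$, which is bounded both for bounded $E$ and for $E=H_l$. The map $H\mapsto(1-t)H+tH^*(s)$ has Jacobian $(1-t)^{16G}$. For $s\in[0,1]$ and $t\in[0,1/2]$, it therefore changes the law of $H$ by $O(Gt)$ in total variation. Choose $\theta=2^{-O(k)}$ to make this at most $\alpha/8$ for $t\leq\theta$.

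A random eigenvalue of a Haar-random gate is uniform on the circle. So all $H_l$ have norm $2^{O(k)}$, except with probability $\alpha/8$. Each example is thus an inlier with probability at least $\alpha/4$, for some $\delta=2^{\poly(k)}\epsilon\|\psi\|_2^2$. By Corollary~\ref{random}, with probability at least $\mu^2/(2R)$ we recover the coefficients of $F$, and hence $F(1,\ii)/\kappa$, to within $2^{\poly(k)}\epsilon\|\psi\|_2^2$.

Repeat with $h\equiv0$, for which $\gamma=1$, keeping the same cone and outside gates. By~\eqref{entries} and~\eqref{signal}, the ratio of the two estimates is within $2^{\poly(k)}\epsilon$ of $\gamma$. For large $C$ this determines $\gamma$, which is a multiple of $2^{-r}$. The success probability is at least the value $\pi$ in the proof of Theorem~\ref{perm}, and Theorem~\ref{guess} applies.
\end{proof}

\section{Challenge: optimal amplification in polynomial time}
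The exponent in Theorem~\ref{decoder} is roughly quadratic in $d$, whereas that in Theorem~\ref{lower} is linear. If time and list length are no concern, plain RANSAC attains a linear exponent.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 2: Guess every example}\\
Repeat $\lceil(2/\mu)^{d+1}\rceil$ times: draw $d+1$ examples from $D$ and, if their abscissae are distinct, output their interpolant.
\end{minipage}}
\end{center}

\begin{theorem}
If $2^b\geq4d/\mu$, Algorithm 2 solves noisy list decoding with amplification $(44/\mu)^d$.
\end{theorem}
\begin{proof}
Put $\eta=\mu/(8d)$. The abscissae within $\eta$ of $d$ given points have mass at most $d(2\eta+2^{-b})\leq\mu/2$. So each trial draws $d+1$ inliers at pairwise distance at least $\eta$ with probability at least $(\mu/2)^{d+1}$, and some trial does so with probability at least $1-1/e$. For its interpolant $q$, Lagrange's formula gives
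\[
\|q-f\|\leq\delta\sum_{i=0}^d\frac{1}{\eta^d\,i!\,(d-i)!}=\frac{\delta\,2^d}{\eta^dd!}\leq\delta\Big(\frac{44}\mu\Big)^d.\qedhere
\]
\end{proof}

The main challenge is to achieve amplification $(d/\mu)^{O(d)}$ in polynomial time. Algorithm 1 falls short because it shrinks its interval in every round, but can count on eliminating only a $1/(d+2)$ fraction of the data. A rule that exposed a constant fraction would save a factor of about $d$ in the exponent. The shrinking intervals are also why the algorithm must choose its queries. This is harmless in a reduction, but we do not know how to obtain the guarantee of Theorem~\ref{decoder} from polynomially many random examples.

\end{document}
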